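# Approximating the Red–Blue transportation problem in capacitated networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Red–Blue transportation problem, supply nodes are colored and each demand node may receive only one color. We study the maximization variant with $K$ colors when divisible flow is routed through a capacitated directed network, with profits on the arcs and no cycle of positive profit. Serving only the best color gives the approximation ratio $1/K$. We present a randomized polynomial-time algorithm whose ratio exceeds $1/K$ for every $K\ge2$, is arbitrarily close to $9/16$ for two colors, and is always at least $1/(3\sqrt K)$. The square root is the right order up to a logarithmic factor: for every sufficiently large fixed $K$, it is NP-hard to achieve the ratio $13\sqrt{(\log_2K)/K}$. If the profit may instead be an arbitrary function of the supply node and the demand node, then it is NP-hard to improve on $1/K$ by any constant, for every fixed $K\ge2$.

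**Keywords:** Transportation problem; Exclusionary constraints; Multicommodity flow; Complexity; Approximation

## 1. Introduction

In the Red–Blue Transportation Problem of Vancroonenburg, Della Croce, Goossens, and Spieksma (2014), every supply node has a color, and no demand node may be supplied in two colors. These authors generalize its maximization variant in several ways, which include capacities on the edges, an arbitrary underlying graph, and $K$ colors. They treat the generalizations one at a time. We ask what happens when these three are combined, so that the colors compete for arcs as well as for demand nodes.

We are given a directed graph $(V,E)$ with a rational capacity $u_e\ge0$ and a rational profit $p_e$ on each arc. Profits may be negative, and no directed cycle has positive total profit. There is a set $S$ of supply nodes, each with a color in $[K]=\{1,\dots,K\}$, and a set $D$ of demand nodes. Supplies and demands are upper bounds. By attaching each such node through an arc of its own, we may treat these bounds as capacities.

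A *flow* $x$ assigns a real amount $x_P\ge0$ to each path $P$ from $S$ to $D$. The color of a path is that of its first node. The load of arc $e$ is $x(e)=\sum_{P\ni e}x_P$, and the profit is $p(x)=\sum_ep_ex(e)$. A flow is feasible if $x(e)\le u_e$ for all $e$, and used paths that end in the same demand node have the same color. The *Maximum Colored Flow Problem* (Max-CFP) asks for a feasible flow of maximum profit, whose value we denote by $OPT$.

### 1.1. Motivation

Max-CFP arises when competing suppliers share a rail or pipeline network and each customer contracts a single supplier. It also arises when incompatible products share a network and each storage facility can hold only one of them.

The algorithm MAX-RB of Vancroonenburg et al. solves the problem for each color alone and returns the best of these solutions. Its ratio of $1/K$ carries over to Max-CFP, and we know of no better guarantee in terms of $K$. We determine the best possible ratio up to a factor $O(\sqrt{\log K})$:

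- For fixed $K\ge32$, the ratio $13\sqrt{(\log_2K)/K}$ is NP-hard to achieve (Section 2).
- A randomized algorithm achieves $1/(3\sqrt K)$, and improves on $1/K$ for every $K\ge2$ (Section 3).

Section 4 shows that MAX-RB becomes optimal, unless P = NP, when profits are attached to supply–demand pairs instead of arcs.

### 1.2. Related literature

Transportation and flow problems with more general conflicts are studied by Goossens and Spieksma (2009), Pferschy and Schauer (2013), and Ficker, Spieksma, and Woeginger (2021). Shepherd and Vetta (2017) prove strong inapproximability results for unsplittable and confluent flows. In Max-CFP, by contrast, flow splits freely, and the only discrete decision is the color of each demand node. Randomized rounding in the style of Raghavan and Thompson (1987) loses a factor that grows with the size of the network.

If all arcs go from $S$ to $D$, or if only supplies and demands are bounded, the colors interact only at the demand nodes. The problem is then a case of *submodular welfare*, which admits the ratio $1-1/e$ (Vondrák, 2008), and $1-(1-1/K)^K$ for $K$ players (Feldman, Naor, & Schwartz, 2011). Our lower bound shows that shared arcs rule out any ratio independent of $K$, unless P = NP. Our algorithm uses submodular welfare as a subroutine, through the approximate separation technique of Carr and Vempala (2002).

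Our reduction starts from a theorem of Chan (2016). Its basic gadget is a variant of the grid that Saks, Samorodnitsky, and Zosin (2004) introduced for directed multicut. Lee (2017) used that grid to show that the trivial multicut algorithm is optimal under the Unique Games Conjecture.

## 2. Complexity of Max-CFP

**Theorem 1.** *For every fixed $K\ge32$, it is NP-hard to approximate Max-CFP with ratio $13\sqrt{(\log_2K)/K}$. This holds even if the network is acyclic and the profit of a path is a positive number that depends only on its supply node.*

The difficulty is that a network cannot tell colors apart: wherever two routes share an arc, flow can change routes. We make such changes unprofitable by giving different routes very different capacities, and by letting many routes draw on the same supply.

### 2.1. The source problem

Let $H$ be an abelian group of finite order $q\ge2$, and let $k\ge3$. A subgroup $C$ of $H^k$ is *pairwise independent* if any two coordinates of a uniformly random element of $C$ are uniformly distributed on $H^2$. The problem CSP($C$) is as follows.

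> **Input:** Disjoint sets of variables $V_1,\dots,V_k$, and constraints $Q=(v,\beta)$ with $v\in V_1\times\dots\times V_k$ and $\beta\in H^k$. The constraints have nonnegative weights that sum to 1.
>
> **Goal:** Assign a value $f(\cdot)\in H$ to each variable so as to maximize the weight of the constraints with $f(v)-\beta\in C$, where $f(v)=(f(v_1),\dots,f(v_k))$.

Chan (2016) proves that, for every pairwise independent $C$ and every $\delta>0$, it is NP-hard to distinguish *yes-instances*, of value at least $1-\delta$, from *no-instances*, of value at most $|C|/q^k+\delta$. We take $\delta=1/(kq^k)$.

For a word $z\in H^k$, let
$$t(z)=\max_{c\in C}\,|\{r: z_r=c_r\}|,$$
and let $\tau$ be the average of $t$ over $H^k$.

**Lemma 1.** *In a no-instance, for every assignment $f$, the weighted average of $t(f(v)-\beta)$ over the constraints is at most $\tau+1$.*

**Proof.** Fix $z\in H^k$, and subtract $z_r$ from the values of $f$ on $V_r$, for each $r$. The new assignment satisfies exactly the constraints with $f(v)-\beta\in z+C$. Hence each coset of $C$ receives weight at most $|C|/q^k+\delta$. The function $t$ is constant on cosets and bounded by $k$, so the average is at most $\tau+\delta kq^k$. □

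### 2.2. A gadget

**Lemma 2.** *For positive integers $\pi_1,\dots,\pi_k$ and a limit $t>0$, there is an acyclic network, called a box, with $k$ entries and $k$ exits and the following properties.*

*(i) If $I\subseteq[k]$ and $|I|\le t$, one can simultaneously send $1/\pi_r$ from entry $r$ to exit $r$ for all $r\in I$.*

*(ii) If a flow within the capacities sends $\varphi_r$ from entry $r$ to exit $r$ for each $r$, then $\sum_r\pi_r\varphi_r\le t$.*

**Proof.** Take the $N=\prod_r\pi_r$ points of $[\pi_1]\times\dots\times[\pi_k]$, and give each point capacity $t/N$ by splitting it into an arc. Add an uncapacitated arc for every step that increases one coordinate by 1. Join entry $r$ to the points whose $r$th coordinate is 1, and join the points whose $r$th coordinate is $\pi_r$ to exit $r$.

For (i), send $1/N$ along each of the $N/\pi_r$ straight paths in each direction $r\in I$. Every point then has load $|I|/N$. For (ii), a path from entry $r$ to exit $r$ visits at least $\pi_r$ points, and the total capacity of the points is $t$. □

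### 2.3. The reduction

**Lines.** Let $n=q^k$, and fix a bijection from $\mathbb Z_n$ to $H^k$. Label each point $y\in[n]^k$ with the word corresponding to $\sum_ry_r\bmod n$. A *line of type $r$* consists of the $n$ points obtained by fixing all coordinates except the $r$th.

There are $\Lambda=n^{k-1}$ lines of each type. Each word labels exactly one point of each line, and $\Lambda$ points in all. For a line $\ell$, put
$$\pi(\ell)=k^{\text{sum of the fixed coordinates of }\ell}.$$

**Demand nodes.** For each variable $\nu$ and each $h\in H$, create a demand node $(\nu,h)$ with unlimited demand. Here and below, an unlimited bound can be replaced by the total supply.

**Blocks.** For each constraint $Q=(v,\beta)$ and each $g\in H^k$, create a block $B(Q,g)$ with three kinds of parts.

- *Boxes.* Place a box at each point $y$. Its parameter $\pi_r$ is $\pi(\ell)$, where $\ell$ is the line of type $r$ through $y$. If $y$ has label $w$, its limit is $t(w-g-\beta)$.
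- *Outlets.* Each line $\ell$ of type $r$ has an end node. An arc of capacity $1/\pi(\ell)$, the outlet of $\ell$, joins this node to the demand node $(v_r,g_r)$.
- *Tracks.* Each line $\ell$ of type $r$ has a track $(\ell,\sigma)$ for each $\sigma\in H$. The track leaves its own start node, visits the boxes on $\ell$ whose label has $w_r=\sigma$ in order of increasing $y_r$, and arrives at the end node of $\ell$. It uses entry $r$ and exit $r$ of these boxes. Its connecting arcs are uncapacitated.

**Supply nodes.** The colors are the $kq$ pairs $(r,\sigma)\in[k]\times H$. Write $g_{-r}$ for a word with its $r$th coordinate omitted. For each $Q$, each line $\ell$ of type $r$, each $\sigma$ and each $g_{-r}$, create a supply node $(Q,\ell,\sigma,g_{-r})$ with color $(r,\sigma)$ and supply $1/\pi(\ell)$. Join it to the start of track $(\ell,\sigma)$ in each of the $q$ blocks $B(Q,g)$ for which $g$ extends $g_{-r}$. These arcs are uncapacitated and have profit $\pi(\ell)$. All other arcs have profit 0.

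Finally, multiply the supplies and capacities belonging to $Q$ by the weight of $Q$. We suppress this factor when discussing a single constraint. The network is acyclic, every path passes through exactly one block, and for fixed $C$ the construction takes polynomial time.

**Lemma 3.** *For a yes-instance, $OPT\ge(1-\delta)\,k\,\Lambda q^k$.*

**Proof.** Let $f$ satisfy constraints of total weight at least $1-\delta$. For each satisfied $Q=(v,\beta)$ and each $g$, put $z=f(v)+g$. In $B(Q,g)$, send $1/\pi(\ell)$ along track $(\ell,z_r)$, for every $r$ and every line $\ell$ of type $r$.

A box with label $w$ is crossed in the directions $I=\{r:w_r=z_r\}$. Since $z-g-\beta\in C$, we have $|I|\le t(w-g-\beta)$, and Lemma 2(i) applies. The supply node $(Q,\ell,\sigma,g_{-r})$ is used only in the block with $g_r=\sigma-f(v_r)$. A demand node $(\nu,h)$ with $\nu\in V_r$ receives only the color $(r,f(\nu)+h)$.

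The flow is therefore feasible. It earns 1 on each of the $k\Lambda$ lines in each of the $q^k$ blocks of $Q$. □

**Lemma 4.** *For a no-instance, $OPT\le(\tau+2+k/q)\,\Lambda q^k$.*

**Proof.** Consider a feasible flow. For $\nu\in V_r$, put $\alpha(\nu,h)=\sigma$ if the demand node $(\nu,h)$ receives the color $(r,\sigma)$. Put $\alpha(\nu,h)=0$ if it receives no color of this form.

Every path has a first line $\ell$, that of its supply node, and a last line $\ell'$, that of its outlet. It earns $\pi(\ell)$ per unit. Its first box lies on $\ell$, its last box lies on $\ell'$, and the positions of its boxes never decrease in any coordinate. We bound the profit of three kinds of paths.

*Case 1: $\ell=\ell'$.* Let $\ell$ have type $r$. If the path left a box by an exit other than $r$, it would either reach an outlet of another type or increase a fixed coordinate of $\ell$. Hence it follows one track $(\ell,\sigma)$ throughout.

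In block $B(Q,g)$ the path ends at $(v_r,g_r)$, so $\sigma=z_r$, where
$$z=(\alpha(v_1,g_1),\dots,\alpha(v_k,g_k)).$$
It therefore crosses the box on $\ell$ with label $z$, from entry $r$ to exit $r$. There are $\Lambda$ boxes with this label. By Lemma 2(ii), the paths of this kind earn at most $\Lambda\,t(z-g-\beta)$ in the block.

For fixed $g$, define an assignment by $f_g(\nu)=\alpha(\nu,g_r)-g_r$ for $\nu\in V_r$. Then $z-g-\beta=f_g(v)-\beta$. Applying Lemma 1 to each $f_g$ bounds the total profit of these paths by $(\tau+1)\Lambda q^k$.

*Case 2: $\ell\ne\ell'$, and the two lines have the same type.* Each fixed coordinate of $\ell'$ is at least that of $\ell$, and one is larger. Thus $\pi(\ell)\le\pi(\ell')/k$. The outlet of $\ell'$ has capacity $1/\pi(\ell')$, so these paths earn at most $1/k$ per outlet. A block has $k\Lambda$ outlets, and the total is at most $\Lambda q^k$.

*Case 3: the two lines have different types.* Fix $Q$ and one of its $kq$ demand nodes $(v_{r'},h)$. If this node receives such a path, it has a color $(r,\sigma)$ with $r\ne r'$. Within $Q$, it can then be supplied only by nodes $(Q,\ell,\sigma,g_{-r})$ for which $\ell$ has type $r$ and $g_{r'}=h$. There are $\Lambda q^{k-2}$ such nodes, and each earns at most 1. The total is at most $kq\cdot\Lambda q^{k-2}=(k/q)\Lambda q^k$.

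Adding the three bounds proves the lemma. □

**Proof of Theorem 1.** Let $m\ge2$ be the largest integer with $m4^m\le K$. Put $q=2^m$ and $k=qm$, so that the construction uses $kq\le K$ colors. Let $H$ be the additive group of the field $\mathbb F_q$. Since $k\le q^2$, we can choose pairwise linearly independent vectors $\xi_1,\dots,\xi_k\in\mathbb F_q^3$. Then
$$C=\{(\langle\omega,\xi_1\rangle,\dots,\langle\omega,\xi_k\rangle):\omega\in\mathbb F_q^3\}$$
is pairwise independent, and $|C|\le q^3$.

A uniformly random word $z$ agrees with a fixed $c\in C$ in each coordinate independently with probability $1/q$. By Jensen's inequality,
$$2^\tau\le\mathbb E\,2^{t(z)}\le|C|\,(1+1/q)^k\le q^3e^m.$$
Hence $\tau<4.45m$ and $\tau+2+k/q<6.45m$. By Lemmas 3 and 4, an algorithm with ratio $7/q$ distinguishes yes-instances from no-instances.

Finally, $K<4(m+1)q^2\le6mq^2$ and $m\le\frac12\log_2K$. It follows that $7/q<13\sqrt{(\log_2K)/K}$. □

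## 3. An approximation algorithm

For $2\le s\le K$, define
$$\gamma_K=1-\Big(1-\frac1K\Big)^K,\qquad \theta_s=1-\Big(1-\frac1K\Big)^s,$$
and let
$$\rho_K=\max_{2\le s\le K}\left[\frac1{\theta_s}+\frac{s-1}{\gamma_K}\Big(1-\frac1{K\theta_s}\Big)\right]^{-1}.\tag{1}$$

**Theorem 2.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for Max-CFP with $K\ge2$ colors whose expected profit is at least $(1-\varepsilon)\rho_K\,OPT$. Moreover, $\rho_2=9/16$, and $\rho_K>\max\{1/K,\ 1/(3\sqrt K)\}$ for all $K\ge2$.*

**Table 1.** Guaranteed ratios, rounded down.

| $K$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| MAX-RB | 0.500 | 0.333 | 0.250 | 0.100 | 0.010 |
| $\rho_K$ | 0.562 | 0.422 | 0.343 | 0.177 | 0.044 |

For a coloring $\chi:D\to[K]$, let $\operatorname{val}(\chi)$ be the maximum profit when each demand node $j$ may receive only the color $\chi(j)$. This value is nonnegative and is found by solving a $K$-commodity flow LP. It therefore suffices to find a good coloring.

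We first compute colorings that are good when the shared capacities need hold only on average. Where few colors meet, these colorings cause little overload. Where many colors meet on their way to different demand nodes, they can exchange destinations, and a uniformly random coloring does well.

### 3.1. Respecting the capacities on average

A *plan* consists of a coloring $\chi$ and a flow $x$ that respects $\chi$, such that each color *on its own* respects the capacities.

Given arc prices $\lambda\ge0$, write $\lambda\cdot x=\sum_e\lambda_ex(e)$. Let $\Phi_c(T)$ be the maximum of $p(x)-\lambda\cdot x$ over flows of color $c$ that respect the capacities and end in $T\subseteq D$. It is computed by a min-cost flow algorithm. The following fact is classical (cf. Nemhauser, Wolsey, & Fisher, 1978; Gale & Politof, 1981).

**Lemma 5.** *The function $\Phi_c$ is monotone and submodular, and $\Phi_c(\emptyset)=0$.*

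**Proof.** Only submodularity needs an argument. Add a source joined to the supply nodes of color $c$, a sink $o$ with an arc $(j,o)$ from each demand node, and an arc from $o$ to the source. Flows then become circulations.

Let $f$ and $g$ be optimal for $T\cup T'$ and $T\cap T'$, respectively. Decompose $f-g$ conformally into simple cycles. Each cycle increases the flow on at most one arc $(j,o)$. Obtain $g_1$ by adding to $g$ the cycles that increase such an arc with $j\in T\setminus T'$, and obtain $g_2$ by adding the other cycles to $g$.

Both circulations lie between $f$ and $g$ on every arc. Moreover, $g_1$ serves only $T$, $g_2$ serves only $T'$, and $g_1+g_2=f+g$. Hence $\Phi_c(T)+\Phi_c(T')\ge\Phi_c(T\cup T')+\Phi_c(T\cap T')$. □

We use the following result of Feldman et al. (2011). Given value oracles for $K$ monotone submodular functions that vanish on $\emptyset$, one can find in polynomial time a random partition $(T_1,\dots,T_K)$ whose expected value $\sum_c\Phi_c(T_c)$ is at least $\gamma_K-\eta$ times the optimum, for any fixed $\eta>0$.

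**Lemma 6.** *Fix $\varepsilon\in(0,1)$ and let $\gamma=(1-\varepsilon)\gamma_K$. With probability at least $1-\varepsilon$, one can find in polynomial time plans $(\chi^h,x^h)$ and weights $\mu_h\ge0$ such that*
$$\sum_h\mu_h\le1,\qquad\sum_h\mu_hx^h(e)\le\gamma u_e\quad\forall e\in E,\tag{2}$$
*and $\sum_h\mu_hp(x^h)\ge(1-\varepsilon)\gamma\,OPT$.*

**Proof.** We may assume that $OPT>0$ and, by scaling, that the capacities are integers.

By Lemma 5, maximizing $p(x)-\lambda\cdot x$ over all plans is a submodular welfare problem. An optimal solution of Max-CFP shows that its value is at least $OPT-\lambda\cdot u$. We repeat the welfare algorithm and keep the best outcome. With exponentially small probability of failure, this gives a plan with
$$p(x)-\lambda\cdot x\ge\gamma\,(OPT-\lambda\cdot u).\tag{3}$$
Its arc flows can be taken integral, so their encoding length is bounded independently of $\lambda$.

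Consider the LP that maximizes $\sum_h\mu_hp(x^h)$ subject to (2), with one variable for each plan with integral arc flows. Its dual is
$$\min\ \zeta+\gamma\,\lambda\cdot u\quad\text{subject to}\quad\zeta+\lambda\cdot x^h\ge p(x^h)\ \ \forall h,\qquad\zeta,\lambda\ge0.$$
Let $(1-\varepsilon)\gamma\,OPT\le W<\gamma\,OPT$. If $\zeta,\lambda\ge0$ satisfy $\zeta+\gamma\lambda\cdot u\le W$, then the plan in (3) gives a violated dual constraint. The ellipsoid method therefore produces polynomially many plans whose constraints already force the dual value above $W$. By LP duality, the primal restricted to these plans has value greater than $W$.

Since MAX-RB determines $OPT$ within a factor $K$, a geometric sequence of $O(\varepsilon^{-1}\log K)$ candidates contains a suitable $W$. We try them all, abandoning a run when no violated constraint is found, and solve the primal over all the plans generated. □

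### 3.2. The algorithm and its analysis

**Algorithm 1.** PLAN-OR-RANDOM

1. Compute the plans $(\chi^h,x^h)$ of Lemma 6.
2. Obtain a coloring $\chi^*$ by coloring the demand nodes independently and uniformly at random.
3. Solve the flow LP for $\chi^*$ and for every $\chi^h$, and return the best solution.

The remaining constructions serve only the analysis. Suppose that step 1 succeeds, and put
$$Z=\max_h\operatorname{val}(\chi^h),\qquad U=\mathbb E\operatorname{val}(\chi^*),\qquad\bar x=\frac1\gamma\sum_h\mu_hx^h.$$
The flow $\bar x$ respects the capacities and has profit at least $(1-\varepsilon)OPT$, but it may mix colors at demand nodes.

Fix $s$ with $2\le s\le K$. A *crossing* is a set of $s$ paths through a common arc, with pairwise distinct colors and pairwise distinct demand nodes. Start from $\bar x$. As long as the used paths contain a crossing, subtract the smallest of its $s$ amounts from each of its paths. Every step removes a path from the support, so the process ends.

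We obtain $\bar x=x^\times+x^\circ$. Here $x^\times$ is a sum of crossings, each carrying equal amounts on its paths, and the support of $x^\circ$ contains no crossing.

**Lemma 7.** $Z\ge\dfrac{\gamma}{s-1}\,p(x^\circ)$.

**Proof.** Define $\hat x^h_P=x^h_Px^\circ_P/\bar x_P$ if $\bar x_P>0$, and $\hat x^h_P=0$ otherwise. Then $\hat x^h\le x^h$ and $\sum_h\mu_h\hat x^h=\gamma x^\circ$.

Fix an arc $e$. Form a bipartite graph in which color $c$ is adjacent to demand node $j$ if $x^\circ$ uses a path of color $c$ through $e$ to $j$. A matching of size $s$ would give a crossing. By König's theorem, the graph has a vertex cover with at most $s-1$ elements.

A path of $\hat x^h$ through $e$ either has its color in the cover, or ends at a node $j$ in the cover. In the second case its color is $\chi^h(j)$. Hence at most $s-1$ colors use $e$ in $\hat x^h$, each with load at most $u_e$.

It follows that $\hat x^h/(s-1)$ is feasible, and so
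$$Z\ge\sum_h\mu_h\operatorname{val}(\chi^h)\ge\frac1{s-1}\sum_h\mu_hp(\hat x^h)=\frac\gamma{s-1}\,p(x^\circ).\qquad\square$$

**Lemma 8.** $U\ge\theta_s\,p(x^\times)+\dfrac1K\,p(x^\circ)$.

**Proof.** We construct a flow that respects $\chi^*$. Keep a path of $x^\circ$ if its demand node has received its color. This gives expected profit $p(x^\circ)/K$.

Now consider one of the subtracted crossings $P_1,\dots,P_s$, with amount $a$ on each path. Cut each path into a first and a second part at the head of the common arc. For each $l$, check whether $\chi^*$ gives the color of $P_l$ to at least one of the $s$ demand nodes. If so, choose one of those nodes uniformly, say the end of $P_{l'}$. Send $a$ along the first part of $P_l$, followed by the second part of $P_{l'}$.

The colors are distinct, so no part is used twice. The demand nodes are distinct, so each first part is used with probability $\theta_s$. Equally many first and second parts are used, and the rule is symmetric in the demand nodes. Thus each second part is also used with probability $\theta_s$, and the expected profit is $\theta_s$ times that of the crossing.

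The total load on each arc $e$ is at most $\bar x(e)\le u_e$. If a concatenation contains a cycle, removing the cycle does not decrease the profit. □

**Proof of Theorem 2.** Since $K\theta_s>1$, Lemmas 7 and 8 give
$$\frac U{\theta_s}+\frac{s-1}\gamma\Big(1-\frac1{K\theta_s}\Big)Z\ \ge\ p(x^\times)+p(x^\circ)\ \ge\ (1-\varepsilon)\,OPT.$$
Given the outcome of step 1, the expected profit is at least $\max\{U,Z\}$. Choose the best $s$, recall that $\gamma=(1-\varepsilon)\gamma_K$, and allow for the failure of step 1. The expected profit is then at least $(1-\varepsilon)^3\rho_K\,OPT$, and rescaling $\varepsilon$ proves the first claim.

For $K=s=2$, the bracket in (1) equals $\frac43+\frac49=\frac{16}9$.

For general $K$, take $s=2$. Since $1/\gamma_K<K$, the bracket is less than $1/\theta_2+K(1-1/(K\theta_2))=K$. Thus $\rho_K>1/K$, which also gives $\rho_K>1/(3\sqrt K)$ for $K\le9$.

For $K\ge10$, take $s=\lceil\sqrt K\rceil$. From $(1-1/K)^s\le1/(1+s/K)$ we obtain $1/\theta_s\le K/s+1$. As $\gamma_K\ge1-1/e$, the bracket is at most
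$$\sqrt K+1+1.59\sqrt K<2.91\sqrt K.\qquad\square$$

## 4. A generalization: profits on supply–demand pairs

In the bipartite problem, a profit $p_{ij}$ belongs both to an arc and to a supply–demand pair. In a network the two readings differ. Let *Pair-CFP* be the variant of Max-CFP in which each unit sent from supply node $i$ to demand node $j$ earns a given profit $p_{ij}\ge0$.

MAX-RB still has ratio $1/K$, now by solving one multicommodity flow LP per color. Lemma 8 no longer holds, because exchanging destinations changes the profit. In fact, no improvement is possible.

**Theorem 3.** *For every fixed $K\ge2$ and $\varepsilon>0$, it is NP-hard to approximate Pair-CFP with ratio $1/K+\varepsilon$, even in acyclic networks.*

**Proof.** Let $H=\mathbb Z_K$, so that $q=K$, and let $k=2^d-1$ for a large constant $d$. Index the coordinates by the nonempty sets $J\subseteq[d]$, and put
$$C=\Big\{\Big(\sum_{l\in J}\omega_l\Big)_J:\ \omega\in H^d\Big\}.$$
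Given distinct $J$ and $J'$, we may assume that some $l$ lies in $J\setminus J'$. Coordinate $J'$ is uniform and does not involve $\omega_l$. Coordinate $J$ is uniform when all entries of $\omega$ except $\omega_l$ are fixed. Hence $C$ is pairwise independent.

Use the network of Section 2.3 with two changes. The supply node $(Q,\ell,\sigma,g_{-r})$ now has color $\sigma$. It earns $\pi(\ell)$ per unit at demand nodes $(\nu,h)$ with $\nu\in V_r$, and nothing at the others.

The flow of Lemma 3 remains feasible and has the same profit. In Lemma 4, let $\alpha(\nu,h)$ be the color received by $(\nu,h)$, or 0 if there is none. Cases 1 and 2 are unchanged, and the paths of Case 3 earn nothing. It is therefore NP-hard to achieve any ratio greater than
$$\frac{\tau+2}{(1-\delta)k}.\tag{4}$$

For every $\eta>0$, Hoeffding's inequality and a union bound over $C$ give
$$\frac\tau k\le\frac1K+\eta+K^de^{-2\eta^2k}.$$
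With $\eta=\varepsilon/2$ and $d$ sufficiently large, (4) is less than $1/K+\varepsilon$. □

## 5. Conclusion

When $K$ colors share a capacitated network with profits on the arcs, the best approximation ratio is of order $1/\sqrt K$ up to a factor $O(\sqrt{\log K})$, unless NP has randomized polynomial-time algorithms. MAX-RB can then be improved for every $K\ge2$. With profits on supply–demand pairs it is optimal, already for red and blue.

After scaling, the flow in Lemma 3 is integral, so both hardness results also hold for integral flows. Our algorithm, however, relies on divisible flow.

We leave open the remaining factor $\sqrt{\log K}$ and the best ratio for two colors. The reduction also uses profits whose range grows rapidly with $K$, so a better ratio may be possible when the goal is simply to deliver as much flow as possible.
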